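# The Price of Aggregate Bandit Feedback in Online MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret an agent loses in an episodic MDP with horizon $H$ when it sees only the total loss of each episode instead of the loss of each step. The losses are arbitrary, and no bound depends on the number of states or actions. Under known dynamics, a black-box reduction converts any per-step learner into an aggregate-feedback learner and multiplies its regret by $2H^2$. Under unknown dynamics, we give one algorithm for all finite model classes $\mathcal P$ and policy classes $\Pi$. Up to logarithms, additive terms and a union bound over the two classes, its regret against adaptive adversaries is within a factor $H$ of the best learner that has per-step feedback, knows the dynamics and faces i.i.d. losses. This factor is optimal. With coverability $C$, the regret over $K$ episodes has the optimal leading term $\tilde O(\sqrt{H^3CK\log(|\Pi||\mathcal P|)})$. Finally, if the size of the model class is unrestricted, aggregate feedback can require exponentially more episodes than per-step feedback, even when $C\le8$.

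## 1 Introduction

Many sequential tasks are graded once, at the end. A conversation receives one rating and a program one test score. The learner must work out for itself which decisions were responsible. Labelling every step is expensive, so it is natural to ask how much such labels are worth.

For adversarial losses, this question has been studied one model at a time. After the first regret bound of Cohen et al. (2021), Lancewicki and Mansour (2025) showed that the optimal regret in tabular MDPs with known dynamics is $\tilde\Theta(H^2\sqrt{SAK})$ when $SA\ge H^2$. This is $H$ times the rate for per-step feedback. They asked whether their main tool, the $U$-function, remains useful under function approximation. Liu, Wei and Zhou (2026) have since obtained efficient $\sqrt K$ regret in linear MDPs by a reduction to linear bandits.

We determine the price of aggregate feedback for general classes of dynamics and policies, with no structure on the losses. The factor $H$ found in tabular MDPs is the worst possible, provided that we pay for a union bound over the classes. Without a payment for the model class, the price can be exponential.

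**Summary of Contributions.**

- Under known dynamics, every per-step learner with regret $R$ yields an aggregate-feedback learner with regret $2H^2R$ (Theorem 1). The policy class may be infinite.
- Under unknown dynamics, we obtain regret $\tilde O(\sqrt{H^3CK\log(|\Pi||\mathcal P|)})$ plus a lower-order term (Theorem 2 and Corollary 1). This covers low-rank MDPs with unknown features and block MDPs. We know of no earlier bound for these models with arbitrary adversarial losses and aggregate feedback.
- Our main result is that this algorithm is within a factor $\tilde O(H)$ of the best per-step learner on *every* pair of finite classes (Theorem 3). The competitor may know the dynamics and need only handle i.i.d. losses. The factor $H$ is necessary (Proposition 1).
- We construct a class that is easy with per-step feedback and easy with known dynamics, but needs $2^{\Omega(H)}$ episodes when the learner has neither (Theorem 5).

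Table 1 compares these results with earlier ones. Our results for unknown dynamics are statistical: the algorithm enumerates the classes, and it does not improve the specialized tabular bounds.

**Overview of techniques.** A mixture of policies can be replaced by a Markov policy with the same occupancy measure. This leaves the expected loss unchanged and makes the $U$-function available. We can then evaluate all policies from one episode, using a weight that is a martingale along the trajectory. A single quantity, the *uncovered mass*, controls the bias of this estimator, its variance, and the effect of using a wrong model. The last of these needs a change-of-model inequality that loses no factor of $H$. Finally, a fixed-point argument shows that the uncovered mass is small whenever a good per-step learner exists.

### 1.1 Related work

**Aggregate bandit feedback** was introduced by Efroni et al. (2021) for stochastic losses and extended to linear MDPs by Cassel et al. (2024). Our estimator rests on the $U$-function identity of Lancewicki and Mansour (2025). Its unclipped tabular form is essentially the estimator of Maiti et al. (2025) and Ito et al. (2025).

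**Outcome and process supervision** have been compared for a fixed reward function from a known class. Jia et al. (2025) prove an offline equivalence under coverage and observe that advantage functions can serve as per-step rewards. Chen et al. (2025) give online sample-complexity bounds under coverability, and an exponential separation based on a structured reward class. Theorems 1 and 3 need neither a reward class nor a coverage assumption, and our separation holds at constant coverability.

**Adversarial MDPs with per-step feedback** are now well understood in the tabular case (Zimin and Neu, 2013; Li and Tsuchiya, 2026; Zhang, 2026). For general classes, Foster et al. (2022) and Liu, Wei and Zimmert (2025) bound regret by decision-estimation coefficients, which must then be evaluated for each type of feedback.

**Coverability** is due to Xie et al. (2023). The uncovered mass is a rescaling of the $L_1$-coverage objective of Amortila et al. (2024). For $H=1$, its average is a clipped form of the policy-set capacity of Eldowa et al. (2024).

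*Table 1: Regret with aggregate feedback and adversarial losses. Logarithmic factors and additive terms are omitted.*

| Result | Model | Dynamics | Regret |
|---|---|---|---|
| Lancewicki and Mansour (2025) | tabular | known | $H^2\sqrt{SAK}$ |
| Lancewicki and Mansour (2025) | tabular | unknown | $H^3S\sqrt{AK}$ |
| Liu, Wei and Zhou (2026) | linear | unknown | $d^5H^{9/2}\sqrt K$ |
| Theorem 1 | any | known | $2H^2\times$ per-step regret |
| Corollary 1 | coverability $C$ | unknown | $\sqrt{H^3CK\log(\lvert\Pi\rvert\lvert\mathcal P\rvert)}$ |
| Theorem 3 | any finite class | unknown | $H\times$ high-confidence per-step regret |

## 2 Preliminaries

The state and action spaces are finite but arbitrarily large, and the initial state is fixed. A *model* $M$ consists of transition kernels $M_h(\cdot\mid s,a)$ for $h<H$. The true model $P$ belongs to a known class $\mathcal P$.

Policies may be randomized and history dependent. In particular, a distribution over policies is a policy. We write $M^\pi$ for the law of the trajectory $\tau=(s_h,a_h)_{h\le H}$ and $\mu_h^{\pi,M}(s,a)$ for the probability of $(s,a)$ at step $h$. The occupancy measure $\mu^{\pi,M}$ is a vector indexed by $(h,s,a)$ with total mass $H$. We omit the model when it is clear.

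The *Markov version* of $\pi$ in $M$ is the policy $\rho_h(a\mid s)\propto\mu_h^{\pi,M}(s,a)$, taken to be uniform at unreached states. Induction on $h$ gives $\mu^{\rho,M}=\mu^{\pi,M}$.

**Learning protocol and Feedback.** In episode $k$ the learner selects a policy, whose occupancy measure in $P$ is $\mu^k$. Coins tossed for this episode count as part of the policy. The adversary selects losses $\ell_h^k(s,a)\in[0,1]$, which may depend on all earlier episodes. After the episode, the learner sees the trajectory and one of the following.

- Under *semi-bandit* (per-step) feedback, it sees each $\ell_h^k(s_h,a_h)$.
- Under *aggregate* feedback, it sees only $L=\sum_h\ell_h^k(s_h,a_h)$.

For a comparator class $\Pi$, define
$$R_K(\pi)=\sum_{k=1}^K\langle\mu^k-\mu^{\pi,P},\ell^k\rangle,\qquad R_K=\sup_{\pi\in\Pi}R_K(\pi).$$
The learner may play policies outside $\Pi$. Losses are *i.i.d. Bernoulli* with mean vector $\bar\ell$ if all entries of all the $\ell^k$ are independent bits with those means. The *pseudo-regret* is $R_K$ with $\bar\ell$ in place of each $\ell^k$.

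**Value difference lemma.** Fix a model, a loss $\ell$ and a Markov policy $\rho$. Let $Q_h,V_h$ be the usual value functions of $\rho$, and let $\mathrm{Adv}_h(s,a)=Q_h(s,a)-V_h(s)\in[-H,H]$. Every policy $\pi$ satisfies (Kakade and Langford, 2002)
$$\langle\mu^\pi,\mathrm{Adv}\rangle=\langle\mu^\pi-\mu^\rho,\ell\rangle.\tag{1}$$

**Additional notations.** The Hellinger metric $D$ is defined by $D^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. It does not increase under marginalization, and $\mathrm{TV}\le\sqrt2D$. The expectation $\mathbb E_k$ conditions on the earlier episodes and on $\ell^k$. Products and ratios of vectors are entrywise, with $0/0=0$. The notation $O(\cdot)$ hides only absolute constants. For finite classes and $\delta\in(0,1)$, put
$$\iota=\log(16HK|\Pi||\mathcal P|/\delta).$$

## 3 The $U$-function and Uncovered Mass

For an occupancy measure $\mu$, a nonnegative vector $\nu$ and $\epsilon>0$, define
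$$\omega=\frac{\epsilon\mu}{\nu+\epsilon\mu}\in[0,1],\qquad G_\epsilon(\mu,\nu)=\langle\mu,\omega\rangle\in[0,H].$$
We call $G_\epsilon$ the *uncovered mass*. It is a smooth measure of the part of $\mu$ on which $\mu/\nu$ exceeds $1/\epsilon$.

**Lemma 1.** *Write $G=G_\epsilon(\mu,\nu)$.*

- *(a) $\nu\omega=\epsilon\mu(1-\omega)$. Hence $\langle\nu,\omega\rangle\le\epsilon H$ and $\langle\nu,\omega^2\rangle\le\epsilon G$.*
- *(b) If $0\le f\le1$, then $\langle\mu,f\rangle\le\frac32G+\frac1{2\epsilon}\langle\nu,f^2\rangle$.*
- *(c) $G$ is convex and nonincreasing in $\nu$. For $t\in(0,1]$, $G_\epsilon(\mu,t\nu)=G_{\epsilon/t}(\mu,\nu)\le G/t$.*
- *(d) For every $\nu'\ge0$, $G\le2G_\epsilon(\mu,\nu')+\mu(\{\nu<\nu'/2\})$.*

*Proof.* Parts (a) and (c) follow entrywise from the definition. For (b), write $\mu=\mu\omega+\nu\omega/\epsilon$ and use $\omega f\le(\omega^2+f^2)/2$. For (d), use $\omega\le1$ on the indicated set and $\nu+\epsilon\mu\ge(\nu'+\epsilon\mu)/2$ outside it. ∎

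For the rest of this section, fix a model $M$, a policy $\pi$ and a Markov policy $\rho$. Take $\mu=\mu^{\pi,M}$ and $\nu=\mu^{\rho,M}$, and set
$$Z(\tau)=\sum_{h=1}^H\Big(\omega_h(s_h,a_h)-\sum_a\rho_h(a\mid s_h)\,\omega_h(s_h,a)\Big).$$
Let $\Omega=\Omega_{\pi,\rho,M}$ be $Z$ clipped to $[-1,1]$. Multiplying the total loss by $\Omega$ compares $\pi$ with $\rho$.

**Lemma 2.** *Under $M^\rho$, for every loss $\ell$,*
$$\mathbb E\,\Omega^2\le\epsilon G,\qquad\big|\mathbb E[\Omega L]-\epsilon\langle\mu-\nu,\ell\rangle\big|\le2\epsilon HG.$$

*Proof.* The terms of $Z$ are martingale differences, so $\mathbb E\,\Omega^2\le\mathbb EZ^2\le\langle\nu,\omega^2\rangle\le\epsilon G$.

Let $U_h(s,a)=\mathbb E[L\mid s_h=s,a_h=a]$. Since $\rho$ is Markov, $a_h$ is independent of the past given $s_h$. Thus $U_h-\mathrm{Adv}_h$ depends only on the state (Lancewicki and Mansour, 2025, Lemma 2). Both $\mathrm{Adv}_h(s_h,a_h)$ and the $h$-th term of $Z$ have mean zero given $s_h$. Therefore
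$$\mathbb E[ZL]=\langle\nu\omega,\mathrm{Adv}\rangle=\epsilon\langle\mu,\mathrm{Adv}\rangle-\epsilon\langle\mu\omega,\mathrm{Adv}\rangle.$$
By (1), this is within $\epsilon HG$ of $\epsilon\langle\mu-\nu,\ell\rangle$. Clipping changes it by at most $\epsilon HG/4$, because $|Z-\Omega|\le Z^2/4$. ∎

The next lemma says that a model that predicts well under $\rho$ also predicts well under every policy that $\rho$ covers. Adding up per-step errors would lose a factor $H$ here.

**Lemma 3.** *For $\epsilon\le1$ and every model $P$,*
$$\mathrm{TV}(P^\pi,M^\pi)\le\tfrac32G+\tfrac{26}{\epsilon}D^2(P^\rho,M^\rho).$$

*Proof.* Write $D^2=D^2(P^\rho,M^\rho)$. Let $\alpha_H\equiv1$ and, for $h<H$,
$$\alpha_h(s,a)=\sum_{s'}\sqrt{P_h(s'\mid s,a)M_h(s'\mid s,a)}\,\alpha_{h+1}(s'),\qquad\alpha_h(s)=\sum_a\rho_h(a\mid s)\alpha_h(s,a).$$
These numbers lie in $[0,1]$, and $\alpha_1(s_1)=1-D^2$.

For fixed $(h,s,a)$ with $h<H$, abbreviate $p=P_h(\cdot\mid s,a)$, $m=M_h(\cdot\mid s,a)$, $\beta=\alpha_{h+1}(\cdot)$, $c=\alpha_h(s,a)$ and $x=\alpha_h(s)^2$. Define
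$$I=\langle m,\beta^2\rangle-c^2=\|\beta\sqrt m-c\sqrt p\|_2^2,\qquad I'=\langle m,(\beta^2-x)^2\rangle,$$
$$f=\big(x-\langle\min(p,m),\beta^2\rangle\big)_+.$$
Set all three to zero at step $H$.

Under $M^\rho$, let $X_h=\alpha_h(s_h)^2$. By Jensen's inequality, its conditional drift is at least the conditional mean of $I_h(s_h,a_h)\ge0$. So $X_h$ is a nonnegative submartingale ending at $1$. It follows that $\mathbb E(X_{h+1}-X_h)^2\le\mathbb EX_{h+1}^2-\mathbb EX_h^2$. Telescoping gives
$$\langle\nu,I\rangle\le1-X_1\le2D^2,\qquad\langle\nu,I'\rangle\le1-X_1^2\le4D^2.$$

By Cauchy–Schwarz, $\|\beta^2m-c^2p\|_1\le2\sqrt I$ and $\|\beta^2m-xm\|_1\le\sqrt{I'}$. Hence $\|xm-c^2p\|_1\le2\sqrt I+\sqrt{I'}$. Comparing total masses gives the same bound on $|x-c^2|$. Thus $x\,\mathrm{TV}(p,m)\le2\sqrt I+\sqrt{I'}$, and
$$f\le x\,\mathrm{TV}(p,m)+\sqrt{I'}\le2\sqrt I+2\sqrt{I'}.$$
Consequently $\langle\nu,f^2\rangle\le48D^2$.

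Now run $\pi$ with the sub-stochastic kernels $\min(P_h,M_h)$. The resulting occupancy measure is at most $\mu$, and the mass surviving to step $H$ is at most $1-\mathrm{TV}(P^\pi,M^\pi)$. Telescoping $\alpha_h^2$ along this process shows that the surviving mass is at least $X_1-\langle\mu,f\rangle$. So $\mathrm{TV}(P^\pi,M^\pi)\le2D^2+\langle\mu,f\rangle$, and Lemma 1(b) finishes the proof. ∎

## 4 Known Dynamics

When $P$ is known, we can manufacture per-step feedback for any learner $\mathcal B$. We follow $\mathcal B$ up to a random step and then hand control to another policy, as in the roll-in and roll-out scheme of Kakade and Langford (2002). Handing control to the Markov version makes this experiment free in expectation. The simulator then completes the trajectory that $\mathcal B$ expects to see.

> **Algorithm 1: Reduction to semi-bandit feedback.** In each episode:
>
> 1. Receive a policy $\sigma$ from $\mathcal B$ and let $\rho$ be its Markov version. Draw a uniform $t\in[H]$ and a fair bit $\xi$.
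> 2. Follow $\sigma$ until state $s_t$, and let it propose an action $a_t$.
> 3. If $\xi=1$, play $a_t$ and follow $\rho$ afterwards. If $\xi=0$, follow $\rho$ from step $t$ on. Observe $L$.
> 4. Draw a bit $y$ with mean $L/H$ if $\xi=1$, and with mean $1-L/H$ otherwise.
> 5. Complete $(s_1,a_1,\dots,s_t,a_t)$ by simulating $\sigma$ in $P$ with fresh transitions. Report this trajectory to $\mathcal B$, with loss $y$ at step $t$ and zero elsewhere.

**Theorem 1.** *Let $P$ be known and let $\Pi$ be any policy class. Suppose that, under semi-bandit feedback, $\mathcal B$ guarantees $\mathbb ER_K(\pi)\le R$ for every $\pi\in\Pi$ and every adversary. Then, under aggregate feedback, Algorithm 1 guarantees $\mathbb ER_K(\pi)\le2H^2R$ for every $\pi\in\Pi$ and every adversary.*

If $\mathcal B$ outputs Markov policies, we may take $\rho=\sigma$, and the reduction needs at most $H$ simulator calls per episode. A semi-bandit learner can always add up its labels, so the two minimax regrets differ by a factor between $1$ and $2H^2$.

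*Proof.* Fix an episode with loss $\ell$, and let $\mathrm{Adv}$ be the advantage function of $\rho$. For either value of $\xi$, the pair played at step $t$ has law $\mu_t^\sigma$, and $\rho$ preserves the later marginals. So the real episode has occupancy measure $\mu^\sigma$.

The reported trajectory has law $P^\sigma$ and is independent of $(t,\xi)$. Condition on it, on $t$ and on the coins of $\mathcal B$. If $W$ is the true loss before step $t$, then
$$\Pr(y=1)=\frac{W+Q_t(s_t,a_t)}{2H}+\frac12\Big(1-\frac{W+V_t(s_t)}H\Big)=\frac12+\frac{\mathrm{Adv}_t(s_t,a_t)}{2H}.$$
Thus $\mathcal B$ has the same view as against an adversary that draws $t$ and a uniform $u\in[0,1]$ before the episode and plays
$$\tilde\ell_h(s,a)=\mathbb I\{h=t\}\,\mathbb I\Big\{u\le\frac12+\frac{\mathrm{Adv}_h(s,a)}{2H}\Big\}.$$
This is a legitimate adversary. The policy $\rho$ is determined by the past. To keep simulating the original adversary, it samples the real episode from its conditional law given $t$ and the view of $\mathcal B$.

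The mean of $\tilde\ell$ is $\frac1{2H}+\frac{\mathrm{Adv}}{2H^2}$. By (1),
$$\langle\mu^\sigma-\mu^\pi,\ell\rangle=2H^2\,\mathbb E\langle\mu^\sigma-\mu^\pi,\tilde\ell\rangle.$$
Summing over episodes proves the claim. ∎

## 5 Unknown Dynamics

Without a simulator we cannot complete trajectories, so we use Lemma 2 directly. From now on $\Pi$ and $\mathcal P$ are finite. The relevant complexity measures how well a mixture covers its own members:
$$\Gamma_\epsilon(M)=\max_{p\in\Delta(\Pi)}\mathbb E_{\pi\sim p}\,G_\epsilon(\mu^{\pi,M},\mu^{p,M}),\qquad\Gamma_\epsilon=\max_{M\in\mathcal P}\Gamma_\epsilon(M).$$

The algorithm keeps exponential weights on policies, with a bonus in the style of Exp4.P (Beygelzimer et al., 2011), and a tempered posterior on models (Zhang, 2006). It draws one model to choose its policy and an independent one to build its estimates. Independence matters because the posterior controls a sampled model's error only under policies chosen independently of that sample.

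> **Algorithm 2: Exponential weights with aggregate feedback and unknown transitions.** The input is $\epsilon>0$. Let $p_1$ and $w_1$ be uniform on $\Pi$ and $\mathcal P$. In episode $k$:
>
> 1. Independently draw $M,M'\sim w_k$ and a fair bit $\xi$. Let $\rho$ be the Markov version of $p_k$ in $M'$.
> 2. Play $\rho$ if $\xi=1$ and $p_k$ otherwise. Observe $\tau$ and $L$.
> 3. For each $\pi\in\Pi$, compute
> $$z_k(\pi)=\xi\,\Omega_{\pi,\rho,M}(\tau)\,L/H,\qquad g_k(\pi)=\mathbb E_{M,M'\sim w_k}G_\epsilon(\mu^{\pi,M},\mu^{\rho,M}).$$
> 4. Update
> $$p_{k+1}(\pi)\propto p_k(\pi)\,e^{-z_k(\pi)+4\epsilon g_k(\pi)},\qquad w_{k+1}(\tilde M)\propto w_k(\tilde M)\prod_{h<H}\tilde M_h(s_{h+1}\mid s_h,a_h)^{1/2}.$$

**Theorem 2.** *For every $P\in\mathcal P$ and every adversary, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R_K=O\big(HK\Gamma_\epsilon+H\iota/\epsilon+H^3\iota\big).$$
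*The last term is absent when $|\mathcal P|=1$.*

*Proof sketch.* The posterior keeps the cumulative squared Hellinger error below $\iota$. By Lemmas 2 and 3, the bias and second moment of $z_k(\pi)$ are bounded by a constant times the sum of $\epsilon g_k(\pi)$ and the current error. The bonus cancels the first part for the comparator. Averaged over $p_k$, the quantity $g_k$ is at most $2\Gamma_\epsilon$ plus a model error. Appendix A gives the full proof.

The *coverability* of the classes is $C=\max_{M,h}\sum_{s,a}\max_{\pi\in\Pi}\mu_h^{\pi,M}(s,a)$. Entrywise, $\mathbb E_{\pi\sim p}(\mu^\pi)^2\le\mu^p\max_\pi\mu^\pi$. Hence $\Gamma_\epsilon\le\epsilon HC$, which gives the following.

**Corollary 1.** *With $\epsilon=\sqrt{\iota/(HCK)}$, Algorithm 2 has $R_K=O(\sqrt{H^3CK\iota}+H^3\iota)$ with probability at least $1-\delta$.*

MDPs of rank $d$ with $A$ actions have $C\le dA$, as do block MDPs with $d$ latent states. Indeed, the state distributions at each step span at most $d$ dimensions, so the sum of a barycentric spanner dominates all of them. The corollary needs neither known features nor losses that respect them.

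The leading term is optimal up to logarithms. The hard instance of Lancewicki and Mansour (2025) has $C=A$, $\log|\Pi|\le HS\log A$ and $|\mathcal P|=1$. It forces regret $\tilde\Omega(H^2\sqrt{SAK})$ for large $K$.

Our main theorem removes the coverability assumption.

**Theorem 3.** *Let $\log(16HK)\le J\le\iota$. Suppose that for each $P\in\mathcal P$ some semi-bandit learner, which may know $P$, has pseudo-regret at most $R$ with probability at least $1-e^{-J}$ on all i.i.d. Bernoulli losses. Then, for a suitable $\epsilon$, Algorithm 2 satisfies*
$$R_K=O\Big(H\log(2HK)\big(R\sqrt{\iota/J}+\sqrt{HK\iota}\big)+H^3\iota\Big)$$
*with probability at least $1-\delta$, for every $P\in\mathcal P$ and every adversary.*

With $J=\iota$, the competitor must be confident enough to survive a union bound over the classes. Aggregate feedback, unknown dynamics and adaptive losses then together cost one factor of $H\log(2HK)$, apart from the additive terms. With $J=\log(16HK)$, ordinary confidence suffices, and the extra cost is at most $\sqrt\iota$.

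*Proof.* Put $R'=\max\{R,\sqrt{HKJ}\}$ and $\epsilon_0=J/(10R')$. Theorem 4 below gives $K\Gamma_{\epsilon_0}=O(R'\log(2HK))$. Take $\epsilon=\epsilon_0\sqrt{\iota/J}$. Then $\iota/\epsilon=10R'\sqrt{\iota/J}$, and Lemma 1(c) gives $\Gamma_\epsilon\le\sqrt{\iota/J}\,\Gamma_{\epsilon_0}$. Apply Theorem 2. ∎

## 6 Lower Bounds

We first show that uncovered mass forces regret even in the easiest version of the problem.

**Theorem 4.** *Fix $P$, $J\ge\log(16HK)$ and $R\ge\sqrt{HKJ}$. Suppose that a semi-bandit learner has pseudo-regret at most $R$ with probability at least $1-e^{-J}$ on all i.i.d. Bernoulli losses. Then, for $\epsilon=J/(10R)$,*
$$K\,\Gamma_\epsilon(P)\le29R\,(3+2\log(HK)).$$

The proof is in Appendix B.1. Given a subclass of $\Pi$, a fixed point supplies a loss vector that keeps the learner near the convex hull of the subclass. The learner must still cover every member of the subclass, or it would miss an improvement to that member. We then decompose an arbitrary mixture into the covers obtained in this way.

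Next, the factor $H$ in Theorem 3 cannot be reduced.

**Proposition 1.** *Consider one state, $A\ge2$ actions and the class of all $A^H$ action sequences. For $\delta=1/(HK)$ and $J=\iota$, the hypothesis of Theorem 3 holds with $R=\tilde O(H\sqrt{AK})$. For large $K$, every aggregate-feedback learner has worst-case expected regret $\tilde\Omega(H^2\sqrt{AK})$.*

The second statement is the multi-task bandit lower bound of Cohen et al. (2017, Theorem 1). Appendix B.2 proves the first.

Finally, one might hope to extend Theorem 1 to unknown dynamics by comparing with a semi-bandit learner that does not know $P$ either. This is impossible.

**Theorem 5.** *For every $H\ge8$ there are finite classes $\mathcal P$ and $\Pi$, with three actions, $|\Pi|\le2^{H/2}$ and $C\le8$, for which the following hold.*

- *(a) With semi-bandit feedback and unknown dynamics, some learner has $\mathbb ER_K(\pi)=O(H^{4/3}K^{2/3})$ for all $\pi\in\Pi$ and all adversaries.*
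- *(b) With aggregate feedback and known dynamics, Algorithm 2 has $R_K=\tilde O(H^2\sqrt K)$ with high probability against all adversaries.*
- *(c) With aggregate feedback and unknown dynamics, let $K\le2^{\lfloor H/2\rfloor-4}$. Every learner has $\mathbb ER_K\ge K/8$ for some $P\in\mathcal P$ and some fixed loss function.*

In the construction (Appendix B.3), each policy has a hidden register. A deviation from that policy overwrites the register with a sum of two random bits. The learner can recover either bit afterwards, but never both. One bit suffices to evaluate the policy at any single step. The hard loss is arranged so that the total loss does not depend on the recovered bit.

## 7 Discussion and Future Work

With unrestricted losses, per-step labels improve regret by at most a polynomial in $H$ under known dynamics. The same holds under unknown dynamics, up to the stated dependence on $\log(|\Pi||\mathcal P|)$. Theorem 5 shows that labels can be worth exponentially more when the model class is too large to learn.

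Two questions remain. First, when the two learners are compared with no union bound, we only locate the worst-case factor for known dynamics between $\tilde\Omega(H)$ and $2H^2$. Second, we do not know whether Theorem 3 can be achieved efficiently with optimization oracles for the two classes.

## References

- P. Amortila, D. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. ICML.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. AISTATS.
- A. Cassel, H. Luo, A. Rosenberg, D. Sotnikov (2024). Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML.
- F. Chen, Z. Jia, A. Rakhlin, T. Xie (2025). Outcome-based online reinforcement learning: algorithms and fundamental limits.
- A. Cohen, T. Hazan, T. Koren (2017). Tight bounds for bandit combinatorial optimization. COLT.
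- A. Cohen, H. Kaplan, T. Koren, Y. Mansour (2021). Online Markov decision processes with aggregate bandit feedback. COLT.
- Y. Efroni, N. Merlis, S. Mannor (2021). Reinforcement learning with trajectory feedback. AAAI.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli (2024). Information capacity regret bounds for bandits with mediator feedback. JMLR.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan (2022). On the complexity of adversarial decision making. NeurIPS.
- S. Ito, K. Jamieson, H. Luo, A. Maiti, T. Tsuchiya (2025). Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback.
- T. S. Jayram (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM.
- Z. Jia, A. Rakhlin, T. Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. ICML.
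- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- T. Lancewicki, Y. Mansour (2025). Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback.
- M. Li, T. Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- H. Liu, C.-Y. Wei, H. Zhou (2026). A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801.
- H. Liu, C.-Y. Wei, J. Zimmert (2025). Decision making in hybrid environments: a model aggregation approach. COLT.
- A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina (2025). Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.
- G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS.
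- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- M. Zhang (2026). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- T. Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Annals of Statistics.
- A. Zimin, G. Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS.

## Appendix A: Unknown Dynamics

We prove Theorem 2, using Lemmas 4–6 of Appendix C. Taking $p$ to be a point mass shows that $\Gamma_\epsilon\ge\epsilon H/(1+\epsilon)$. If $\epsilon>1/(4H)$, then $\Gamma_\epsilon\ge1/5$ and the theorem follows from $R_K\le HK$. We therefore assume $\epsilon\le1/(4H)$.

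With $M,M',\rho$ drawn as in episode $k$, define
$$V_k(\pi)=\langle\mu^{\pi,P},\ell^k\rangle,\qquad v_k=\mathbb E_k\langle\mu^{\rho,M},\ell^k\rangle,$$
$$e_k=\tfrac12\,\mathbb E_k\big[D^2(P^{p_k},M^{p_k})+D^2(P^\rho,M^\rho)\big].$$

### A.1 Bound on the bias and second moment

Fix $\pi,M,M'$. Write $F=\Omega_{\pi,\rho,M}L/H$, $G=G_\epsilon(\mu^{\pi,M},\mu^{\rho,M})$ and $D=D(P^\rho,M^\rho)$. Lemma 2, together with Lemma 4 applied to $F$ and to $F^2$, gives
$$|\mathbb E_{P^\rho}F-\mathbb E_{M^\rho}F|\le\epsilon G+4D^2,\qquad\mathbb E_{P^\rho}F^2\le2\epsilon G+4D^2.$$
By Lemma 2, $\mathbb E_{M^\rho}F$ is within $2\epsilon G$ of $\frac\epsilon H\langle\mu^{\pi,M}-\mu^{\rho,M},\ell^k\rangle$. By Lemma 3, replacing $\mu^{\pi,M}$ by $\mu^{\pi,P}$ changes this by at most $\frac32\epsilon G+26D^2$.

Put $m_k(\pi)=\frac\epsilon{2H}(V_k(\pi)-v_k)$. Averaging over $M,M',\xi$ yields
$$|\mathbb E_kz_k(\pi)-m_k(\pi)|\le3\epsilon g_k(\pi)+30e_k,\qquad\mathbb E_kz_k(\pi)^2\le\epsilon g_k(\pi)+4e_k.$$
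Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_ke^{\pm z_k(\pi)}\le1\pm m_k(\pi)+4\epsilon g_k(\pi)+34e_k.\tag{2}$$

### A.2 Bound on the bonus

Write $p=p_k$ and $\bar g_k=\mathbb E_{\pi\sim p}g_k(\pi)$. Since $\mu^{p,M'}=\mu^{\rho,M'}$, Lemma 5 gives, for every $h$,
$$D(\mu_h^{p,P},\mu_h^{\rho,P})\le D(P^p,M'^p)+D(M'^\rho,P^\rho)\le7\sqrt H\,D(P^p,M'^p).\tag{3}$$
The models $M$ and $M'$ have the same law. Adding $D(M^p,P^p)$ and $D(P^\rho,M^\rho)$ to (3) therefore shows that
$$\mathbb E_kD^2(\mu_h^{p,M},\mu_h^{\rho,M})=O(He_k).$$
If $0\le y<x/2$, then $x\le12(\sqrt x-\sqrt y)^2$. Summing over $h$, the expected $\mu^{p,M}$-mass of the set $\{\mu^{\rho,M}<\mu^{p,M}/2\}$ is $O(H^2e_k)$. Averaging Lemma 1(d) over $\pi\sim p$ now gives
$$\bar g_k\le2\Gamma_\epsilon+O(H^2e_k).\tag{4}$$
The algorithm plays either $p$ or $\rho$, so (3) also gives
$$\langle\mu^k,\ell^k\rangle\le V_k(p_k)+O(H^{3/2}\sqrt{e_k}).\tag{5}$$

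### A.3 Good event

We apply Lemma 6 three times, each with total failure probability $\delta/3$.

First, let $Y_k$ be the uniform average over $\tilde M\in\mathcal P$ of the square root of the likelihood ratio of $\tilde M$ to $P$ on the first $k$ trajectories. Then $Y_0=1$ and $Y_k\ge1/|\mathcal P|$. Since the policy played is independent of $M$, we have $\mathbb E_k[Y_k/Y_{k-1}]=1-e_k$. Hence
$$\textstyle\sum_ke_k\le\iota.\tag{6}$$

Second, (2) and a union bound give, for all $\pi\in\Pi$,
$$\textstyle\sum_k\big(z_k(\pi)-4\epsilon g_k(\pi)\big)\le\sum_k\big(m_k(\pi)+34e_k\big)+\iota.\tag{7}$$

Third, let $W_k=\frac1{|\Pi|}\sum_\pi\exp\sum_{j\le k}(4\epsilon g_j(\pi)-z_j(\pi))$. For $b\in[0,1]$ and $|z|\le1$, we have $e^{b-z}\le e^{-z}+5b$. Since $4\epsilon g_k\le1$, inequality (2) implies
$$\mathbb E_k[W_k/W_{k-1}]\le1-m_k(p_k)+24\epsilon\bar g_k+34e_k.$$
Hence
$$\textstyle\log W_K\le\sum_k\big(-m_k(p_k)+24\epsilon\bar g_k+34e_k\big)+\iota.\tag{8}$$

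### A.4 Bound on the regret

Bound $W_K$ below by the term of a single policy $\pi$. Then (6)–(8) give
$$\frac\epsilon{2H}\sum_k\big(V_k(p_k)-V_k(\pi)\big)\le24\epsilon\sum_k\bar g_k+71\iota.$$
Together with (4)–(6) and Cauchy–Schwarz, this yields
$$R_K=O\big(HK\Gamma_\epsilon+H^3\iota+H\iota/\epsilon+H^{3/2}\sqrt{K\iota}\big).$$
The last term is at most $H(\epsilon HK+\iota/\epsilon)$, and $\epsilon H\le2\Gamma_\epsilon$. If $|\mathcal P|=1$, then every $e_k$ is zero and the term $H^3\iota$ does not arise. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Theorem 4

Put $r=R/K$ and $\gamma=29r$. The assumptions give $r\ge1/K$ and $\epsilon H\le r$.

**Claim.** *For every nonempty $\Pi'\subseteq\Pi$ there are $q\in\Delta(\Pi')$ and $\nu\ge0$ such that $\|\nu-\mu^q\|_1\le\gamma$ and $G_\epsilon(\mu^\pi,\nu)\le\gamma$ for all $\pi\in\Pi'$.*

Let $\hat\mu=\frac1K\sum_k\mu^k$. For a vector $f$ with entries in $[-2,1]$, let $\mathbb P_f$ be the law of the learner's coins and observations when the mean loss is $\frac12+\frac f8$. By assumption, every $\pi\in\Pi$ satisfies
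$$\mathbb P_f\big(\langle\hat\mu-\mu^\pi,f\rangle>8r\big)\le e^{-J}.\tag{9}$$

The map $f\mapsto\mathbb E_f\hat\mu$ is polynomial. On the cube $\|f\|_\infty\le1$, consider the correspondence
$$f\mapsto\operatorname*{arg\,max}_{\|f'\|_\infty\le1}\ \min_{q\in\Delta(\Pi')}\langle\mathbb E_f\hat\mu-\mu^q,f'\rangle.$$
It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $f$. Set $\nu=\mathbb E_f\hat\mu$. By the minimax theorem,
$$\min_{q\in\Delta(\Pi')}\langle\nu-\mu^q,f\rangle=\min_{q\in\Delta(\Pi')}\|\nu-\mu^q\|_1.\tag{10}$$

Fix $\pi\in\Pi'$ and let $Y=\langle\hat\mu-\mu^\pi,f\rangle$. By (9), $\mathbb E_fY_+\le8r+2He^{-J}\le9r$. By (10), $\mathbb E_fY$ is at least the distance on its right-hand side. So this distance is at most $9r$, and also $\mathbb E_fY_-\le9r$.

Suppose that $G=G_\epsilon(\mu^\pi,\nu)>29r$. Let $\omega$ be the associated weight, choose $t<1$ with $tG=29r$, and put $f'=f-t\omega$. Then
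$$\langle\hat\mu-\mu^\pi,f'\rangle\ge29r-\big(Y_-+\langle\hat\mu,\omega\rangle\big).$$
By Lemma 1(a), the bracket has $\mathbb P_f$-mean at most $10r$. By Markov's inequality, the left side exceeds $8r$ with $\mathbb P_f$-probability at least $1/2$. By (9), it does so with $\mathbb P_{f'}$-probability at most $e^{-J}$. Data processing gives
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f'})\ge J/2-\log2\ge J/4.$$
On the other hand, all the means lie in $[\frac14,\frac58]$, where the Bernoulli divergence is at most $\frac{16}3$ times the squared difference. The chain rule and Lemma 1(a) give
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f'})\le\frac{Kt^2\langle\nu,\omega^2\rangle}{12}\le\frac{29\epsilon R}{12}<\frac J4.$$
This contradiction proves the claim.

Now fix $p\in\Delta(\Pi)$. Apply the claim to its support $\Pi_1$ to obtain $(q_1,\nu_1)$. Subtract from $p$ the largest multiple $\lambda_1q_1$ that leaves it nonnegative, and repeat on the support of the remainder. The support shrinks each time. We obtain $p=\sum_j\lambda_jq_j$, with $q_j\in\Delta(\Pi_j)$ and $\Pi_1\supset\Pi_2\supset\cdots$.

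Let $\nu=\sum_j\lambda_j\nu_j$ and $t_j=\sum_{i\le j}\lambda_i$. Then $\|\nu-\mu^p\|_1\le\gamma$. A policy $\pi\in\Pi_j$ has uncovered mass at most $\gamma$ against each of $\nu_1,\dots,\nu_j$. Lemma 1(c) thus gives $G_\epsilon(\mu^\pi,\nu)\le\min\{H,\gamma/t_j\}$. Therefore
$$\mathbb E_{\pi\sim p}G_\epsilon(\mu^\pi,\nu)\le\int_0^1\min\{H,\gamma/t\}\,dt\le\gamma(1+\log(HK)).$$
On the set $\{\mu^p<\nu/2\}$ we have $\mu^p\le\nu-\mu^p$, so this set has $\mu^p$-mass at most $\gamma$. Lemma 1(d) gives $\mathbb E_{\pi\sim p}G_\epsilon(\mu^\pi,\mu^p)\le\gamma(3+2\log(HK))$. ∎

### B.2 Proof of Proposition 1

Run an independent copy of Exp3-IX (Neu, 2015) at each step $h$. It uses exponential weights $p_h$ with rate $\eta$ and the estimates $\hat\ell_h(a)=\ell_h(a)\mathbb I\{a_h=a\}/(p_h(a)+\eta)$. Given the past, the inequalities $e^x\le1/(1-x)$ and $e^{-x}\le1-x+x^2/2$ on $[0,1)$ yield
$$\mathbb E\,e^{\eta\hat\ell_h(a)}\le1+\eta\bar\ell_h(a),\qquad\mathbb E\sum_ap_h(a)e^{-\eta\hat\ell_h(a)}\le1-\eta\langle p_h,\bar\ell_h\rangle+2\eta^2A.$$
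The steps are conditionally independent, so these bounds multiply over $h$.

Apply Lemma 6 to both products, taking the best action sequence in the first. Bound the total weight below by the weight of that sequence, as in A.4. With probability at least $1-e^{-J}$, the pseudo-regret is at most
$$(H\log A+2J+2)/\eta+2\eta HAK.$$
Here $J=\iota=O(H\log A+\log(HK))$, and optimizing $\eta$ proves the claim. ∎

### B.3 Proof of Theorem 5

**Construction.** Let $m=H-2$ and $N=2^{\lfloor m/2\rfloor}$. Number the steps $0,\dots,m+1$. The actions are $0$, $1$ and *quit*. They have no effect at steps $0$ and $m+1$.

There are $N$ hidden registers. Each holds a value $b\in\{0,1,2\}$ and two key bits. At step $1$, each register consists of three independent fair bits.

At each step $h\in[m]$, the state also contains five fresh fair bits $x,e_1,e_2,\kappa_1,\kappa_2$ for each register. Only $x$, $e_1\oplus\kappa_1$ and $e_2\oplus\kappa_2$ are visible. The transitions are as follows.

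- A register is kept if the action equals its bit $x$.
- It is overwritten by $(e_1+e_2,\kappa_1,\kappa_2)$ if the action equals $1-x$.
- *Quit* leads to an absorbing state that displays the first key of every register.

The fresh bits are then discarded. If the learner never quits, the state at step $m+1$ holds the registers and displays their second keys. Policy $\pi_i$ plays the bit $x$ of register $i$ at steps $1,\dots,m$, and plays $0$ otherwise. Let $\Pi=\{\pi_1,\dots,\pi_N\}$.

We hide information with an unknown decoder, a device also used by Sekhari et al. (2021). A state consists of its visible part and a label $\psi(\text{hidden part},n)$. Here $n$ is a fresh uniform element of $[32H^3N^2]$, and $\psi$ is a bijection onto a fixed label set. Each $\psi$ defines an MDP, and $\mathcal P$ consists of all of them.

**Parts (a) and (b).** To probe step $h$, play $0$ at steps $0$ and $m+1$ and uniform bits in between. If $2\le h<m$, quit at step $h+1$. For each $i$, define an observable event $E_{h,i}$ as follows.

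- For $h=0$, it is the sure event.
- For $h=1$, register $i$ is kept at step $1$.
- For $2\le h\le m$, register $i$ is overwritten at step $h-1$ and kept at step $h$, and the bit recovered with the displayed key is $0$. This bit is $e_1$ if $h<m$ and $e_2$ if $h=m$.
- For $h=m+1$, register $i$ is overwritten at step $m$ with $e_2=0$.

Each event has a known probability, which is at least $1/8$.

Conditioned on $E_{h,i}$, the pair $(s_h,a_h)$ has law $\mu_h^{\pi_i}$. Indeed, for $h\ge1$, register $i$ then consists of three fair bits, as it does under $\pi_i$. Under both policies, the other registers are overwritten at independent fair coin tosses. The fresh bits at step $h$ are uniform, and the action agrees with $\pi_i$.

In particular, $\mu_h^{\pi_i}$ is at most $8$ times the occupancy measure of the probe at step $h$. So $C\le8$, and Theorem 2 with $|\mathcal P|=1$ gives (b).

For (a), probe a uniformly random step $h$ with probability $\gamma$. Estimate the value of $\pi_i$ by
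$$\frac H\gamma\cdot\frac{\mathbb I\{E_{h,i}\}}{\Pr(E_{h,i})}\,\ell_h^k(s_h,a_h).$$
In the other episodes, set all estimates to zero and draw a policy from exponential weights on the past estimates. The estimates are nonnegative and unbiased, with second moment at most $8H^2/\gamma$. The standard exponential-weights bound gives
$$\mathbb ER_K(\pi)\le\gamma HK+\frac{\log N}\eta+\frac{4\eta H^2K}\gamma.$$
Take $\gamma=(\log N/K)^{1/3}$ and optimize $\eta$. If this $\gamma$ exceeds $1$, the claim follows from $R_K\le HK$.

**Part (c).** Draw $\psi$ and an index $i^*$ uniformly. The loss is $0$ at step $0$ and $1$ in absorbing states. In the other states it is $(1-e_2)/2$ at steps $1,\dots,m$ and $b/2$ at step $m+1$, where $e_2$ and $b$ belong to register $i^*$.

With probability at least $1-1/(32H)$, all the numbers $n$ drawn during the $K$ episodes are distinct. The labels are then uniformly random distinct symbols, independent of the hidden and visible parts. We may therefore assume that the learner generates the labels itself. This changes its expected total loss by at most $K/32$.

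Given the visible bits and the actions of an episode, all the bits $e_1,e_2$ are independent and fair. For each register, the displayed key discloses at most one of them, belonging to its last overwrite. Say that a register *survives* if the learner neither overwrites it nor quits. Conditioned on everything visible, there are three cases.

1. The learner quits at step $t$. No bit $e_2$ is disclosed, so $2L\sim\mathrm{Bin}(t,\frac12)+2(m+1-t)$.
2. It does not quit, and register $i^*$ is last overwritten at step $t$. With superscripts denoting steps,
$$2L=\sum_{h=1}^m(1-e_2^h)+e_1^t+e_2^t=1+e_1^t+\sum_{h\ne t}(1-e_2^h).$$
The disclosed bit $e_2^t$ cancels, so $2L\sim1+\mathrm{Bin}(m,\frac12)$.
3. Register $i^*$ survives. Then $2L\sim\mathrm{Bin}(m+1,\frac12)$.

Policy $\pi_{i^*}$ is always in case 3. In cases 1 and 2, the mean loss is larger by at least $1/4$, and the law of $L$ does not depend on $i^*$.

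Couple the interaction with a null interaction that always uses the laws of cases 1 and 2. The two agree up to the feedback of the first episode in which $i^*$ survives. In the null interaction, $i^*$ is independent of the learner's view.

Two registers survive together only if their $m$ bits $x$ coincide. So the expected number of survivors in an episode is at most $1+\binom N22^{-m}\le2$. Register $i^*$ therefore survives in some episode with probability at most $2K/N\le1/4$. The expected regret against $\pi_{i^*}$ is at least
$$\frac34\cdot\frac K4-\frac K{32}\ge\frac K8.$$
Some fixed pair $(\psi,i^*)$ attains this bound. ∎

## Appendix C: Auxiliary Lemmas

**Lemma 4.** *If $|F|\le1$, then $|\mathbb E_pF-\mathbb E_qF|\le\mathbb E_qF^2+4D^2(p,q)$.*

*Proof.* Let $u=\sqrt p-\sqrt q$, so that $p-q=2u\sqrt q+u^2$ and $\|u\|_2^2=2D^2(p,q)$. Now use $2|Fu|\sqrt q\le F^2q+u^2$. ∎

**Lemma 5.** *If $\mu^{\rho,M}=\mu^{\sigma,M}$, then $D^2(P^\rho,M^\rho)\le36H\,D^2(P^\sigma,M^\sigma)$.*

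*Proof.* Let $\Delta_h(s,a)=D^2(P_h(\cdot\mid s,a),M_h(\cdot\mid s,a))$. It suffices to show that
$$D^2(P^\rho,M^\rho)\le9\sum_{h<H}\langle\mu_h^{\rho,M},\Delta_h\rangle,\qquad\langle\mu_h^{\sigma,M},\Delta_h\rangle\le4D^2(P^\sigma,M^\sigma).$$
Inequalities of both kinds are known (Jayram, 2009; Foster et al., 2021). We include short proofs.

For the first, work under $M^\rho$ and let $r_h=\sqrt{P_h/M_h}$, evaluated at the realized transition. Given the past, $\mathbb E(r_h-1)=-\Delta_h$ and $\mathbb E(r_h-1)^2\le2\Delta_h$. The function $\varphi(y)=3-4/(1+y)$ satisfies $\varphi(1)=1$ and $\varphi(y)\le y$. For $y,r\ge0$, it also satisfies
$$\varphi(yr)\ge\varphi(y)+\frac{4y}{(1+y)^2}(r-1)-4(r-1)^2.$$
So $\varphi(r_1\cdots r_h)$ has conditional drift at least $-9\Delta_h$. The inequality follows because $\mathbb E\prod_hr_h=1-D^2(P^\rho,M^\rho)$.

For the second, consider the trajectory up to $s_{h+1}$. Let $\Lambda$ be the law that follows $M^\sigma$ through $a_h$ and then uses $P_h$. By marginalization, $D(\Lambda,P^\sigma)\le D(M^\sigma,P^\sigma)$. The triangle inequality gives
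$$\langle\mu_h^{\sigma,M},\Delta_h\rangle^{1/2}=D(M^\sigma,\Lambda)\le2D(P^\sigma,M^\sigma).\qquad∎$$

**Lemma 6.** *Let $X_k>0$ be adapted to a filtration, with conditional mean at most $e^{c_k}$ for predictable $c_k$. With probability at least $1-\delta$,*
$$\sum_{k\le K}\log X_k\le\sum_{k\le K}c_k+\log(1/\delta).$$

*Proof.* The product $\prod_kX_ke^{-c_k}$ has mean at most $1$. Apply Markov's inequality. ∎
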